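# When No-Choice Cannot Be Dropped: Tight Regret Bounds for Assortment Optimization with Revenue and Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the guarantees of Saha and Gaillard (2024) for online assortment optimization under the Plackett-Luce model can be improved. With $K$ items, each at most $\theta_{\max}$ times as attractive as No-Choice, their first algorithm has revenue regret $\tilde O(\sqrt{\theta_{\max}KT})$. They suggest that adaptive pivots remove $\theta_{\max}$ from the leading term for any suitably monotone objective. We show that no algorithm can do so for the standard monotone objective that combines their two goals: seller's revenue plus user's expected utility. For assortments of at most $m$ items, with $2\le m\le K/2$ and $T\ge K$, its minimax regret is, up to logarithmic factors,
$$\sqrt{KT}+\min\Big\{T^{2/3},\ (m\theta_{\max})^{1/5}T^{3/5},\ \sqrt{\theta_{\max}KT}\Big\}.$$
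Their rate $\sqrt{\theta_{\max}KT}$ is therefore optimal for this objective over long horizons. Without No-Choice, regret of order $T^{2/3}$ is unavoidable, even with four items of nearly equal scores. We also show that the minimax regret for their Top-$m$ objective is $\tilde\Theta(\theta_{\max}\sqrt{KT})$, a factor $\sqrt{\theta_{\max}}$ below their bound.

## 1 Introduction

A user's choice from a displayed set tells a platform how the displayed items compare with each other. It says much less about how good the set is as a whole. In the Plackett-Luce (PL) model, the only direct evidence on that question is how often users leave without choosing. Such No-Choice (NC) outcomes can be rare. Saha and Gaillard [1] proposed to work around this by comparing items through other items, which they call pivots. A pivot occupies a slot, however, and showing it can itself cause regret. This paper determines that cost.

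**Problem (Informal): Active Optimal Assortment (AOA).** There are $K$ items with unknown scores $\theta_i\le\theta_{\max}$ and known prices $r_i$. NC has score $\theta_0=1$. In each of $T$ rounds the learner offers at most $m$ items and sees the user's choice. Two objectives are studied in [1], and we add their combination.

**(Objective 1.) Top-$m$:** maximize the total score $\Theta_S=\sum_{i\in S}\theta_i$. The same set maximizes $\log(\theta_0+\Theta_S)$, which is the user's expected utility up to an additive constant.

**(Objective 2.) Wtd-Top-$m$:** maximize the expected revenue $\mathcal R(S)$.

**(Objective 3.) Revenue-Utility:** maximize $\mathcal R(S)+\log(\theta_0+\Theta_S)$. Sumida et al. [7] study this criterion with known scores.

**Related Works and Limitations:**

- For revenue, Agrawal et al. [2] obtain regret $\tilde O(\sqrt{KT})$ when $\theta_{\max}=1$, and a leading term $\tilde O(\sqrt{\theta_{\max}KT})$ in general. Saha and Gaillard obtain the latter by rank-breaking [1, Thm. 6]. With adaptive pivots they state the asymptotic rate $\tilde O(\sqrt{\min\{\theta_{\max},K\}KT})$ [1, Thm. 7]. They add that this analysis extends to any objective satisfying their monotonicity lemma. Contextual results for revenue also confine the effect of rare outcomes to lower-order terms [4, 5].

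- The lower bounds of Chen and Wang [3] and of Lee and Oh [4] do not grow as NC becomes weak. Xi et al. [6] treat a broad class of objectives, but assume $\theta_{\max}=1$. The recent lower bounds of Cesa-Bianchi and Papini [10] use scores that change between rounds.

- Regret $T^{2/3}$ is typical when good actions can be compared only by playing bad ones. This is known from partial monitoring [8] and from learning a welfare-maximizing tax under nonparametric demand [9]. We use the same principle. To our knowledge, no regret bounds were known for Objective 3.

This leaves two questions:

> *(1) Is the factor $\sqrt{\theta_{\max}}$ ever necessary for an objective covered by the analysis of [1]?*
>
> *(2) If so, how much can pivots save when NC is weak or absent?*

**Our Contributions:**

1. **A Lower Bound that Grows as NC Weakens.** Objective 3 has both properties used in the revenue analysis of [1] (Lem. 2). Yet every algorithm has regret $\Omega(\sqrt{\theta_{\max}KT})$ on it over long horizons, and $\Omega(T^{2/3})$ without NC (Thm. 4). This rules out the suggested extension of adaptive pivots (Cor. 12).

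2. **The Minimax Rate at Every Horizon.** We match the lower bound up to logarithms, jointly in $K$, $m$, $\theta_{\max}$ and $T$ (Thm. 11). For prices in $[0,1]$ and $\Gamma=m\theta_{\max}\ge K$, there are four regimes:

   | Horizon | Minimax regret |
   |---|---|
   | $K\le T\le K^3$ | $\sqrt{KT}$ |
   | $K^3\le T\le \Gamma^3$ | $T^{2/3}$ |
   | $\Gamma^3\le T\le \Gamma^3(K/m)^5$ | $\Gamma^{1/5}T^{3/5}$ |
   | $T\ge\Gamma^3(K/m)^5$ | $\sqrt{\theta_{\max}KT}$ |

3. **The Optimal Top-$m$ Rate.** The factor $\theta_{\max}^{3/2}$ in [1, Thm. 4] can be lowered to $\theta_{\max}$, and no further (Cor. 13).

The lower bound of Thm. 4 does not apply to revenue alone. Our new algorithm enumerates assortments, so it establishes the statistical rate but does not run in polynomial time.

## 2 Problem Setup

**Notation.** Let $[K]=\{1,\dots,K\}$, $S_+=S\cup\{0\}$ and $\Gamma=m\theta_{\max}$. Prices lie in $[0,\rho]$. The symbol $\lesssim$ hides a factor depending only on $\max\{1,\rho\}$, which is universal when $\rho\le1$. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log(KT)$.

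### 2.1 Formulation

An instance consists of scores $\theta_i\in(0,\theta_{\max}]$ and prices $r_i\in[0,\rho]$ for $i\in[K]$, where $\theta_{\max}\ge1$. We set $r_0=0$. The model of [1] has $\theta_0=1$, and $\theta_0=0$ is the model without NC. The learner knows everything except $\theta_1,\dots,\theta_K$. Its actions are $\mathcal S=\{S\subseteq[K]:1\le|S|\le m\}$, where $2\le m\le K$.

### 2.2 Feedback model

Write $V(S)=\theta_0+\Theta_S$ for the *weight* of $S$. After playing $S_t$, the learner sees a winner $i_t\in(S_t)_+$, equal to $i$ with probability $\theta_i/V(S_t)$.

### 2.3 Performance Objectives

Define
$$\mathcal R(S)=\frac{\sum_{i\in S}r_i\theta_i}{V(S)},\qquad W(S)=\mathcal R(S)+\log V(S),\qquad F(S)=V(S)e^{\mathcal R(S)}.$$
Let $S^*$ maximize $W$, and put $F^*=F(S^*)$. The **Revenue-Utility regret** is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\min\{1,\ W(S^*)-W(S_t)\}.$$
We work with the *gap* $g(S)=1-F(S)/F^*$. Each summand above lies between $g(S_t)$ and $2g(S_t)$.

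When all prices are zero, the **Top-$m$ regret** of [1] is
$$\mathrm{Reg}^{\rm top}_T=\frac1m\,\mathbb E\sum_t(\Theta_{S^*}-\Theta_{S_t})=\frac{F^*}{m}\,\mathbb E\sum_t g(S_t).\tag{1}$$

**Remark 1.** Any trade-off $\mathcal R+\lambda\log V$ with $\lambda>0$ and prices in $[0,1]$ is covered, after division by $\lambda$, by taking $\rho=1/\lambda$. Truncating the loss at $1$ only strengthens the lower bounds. For $\theta_0=1$, removing the truncation multiplies the upper bounds by at most $\rho+\log(1+\Gamma)$. For $\theta_0=0$ it is needed, since a single round could otherwise have unbounded loss.

For a nonnegative vector $u=(u_0,\dots,u_K)$, we write $V(S,u)$, $\mathcal R(S,u)$, $W(S,u)$ and $F(S,u)$ for the same quantities with $u$ in place of $\theta$. We set $\mathcal R=F=0$ when the weight is zero.

## 3 Lower Bounds: The Price of a Weak No-Choice

### 3.1 Analysis: Structural Lemmas

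We begin with two lemmas, both proved in the appendix. For $\tau\in[0,\rho]$ define
$$a_i(\tau)=e^\tau(1+r_i-\tau),\qquad L_\tau(S,u)=\sum_{i\in S_+}a_i(\tau)u_i,\qquad \phi(d)=(1+d)e^{-d}.$$
Write $L_\tau(S)=L_\tau(S,\theta)$ and $B=(1+\rho)e^\rho$, so that $|a_i(\tau)|\le B$. Since $1-\phi(d)=\int_0^d se^{-s}ds$,
$$\phi\le1,\qquad \phi(d)\ge1-\tfrac{d^2}{2}\ \text{ for } d\ge0,\qquad \phi(d)\le1-\tfrac{d^2}{3}\ \text{ for } |d|\le\tfrac14.\tag{2}$$

The first lemma writes $F$ as a maximum of additive set functions. It is a form of the observation in [7] that Objective 3 can be solved by shifting all prices by a common constant.

**Lemma 1.** *Let $\tau\in[0,\rho]$ and $u,u'\ge0$, and let $S$ be a possibly empty set of at most $m$ items.*

*(a) $L_\tau(S,u)=F(S,u)\,\phi(\mathcal R(S,u)-\tau)$. Hence $F(S,u)=\max_\tau L_\tau(S,u)$, attained at $\tau=\mathcal R(S,u)$.*

*(b) $|F(S,u)-F(S,u')|\le B\sum_{i\in S_+}|u_i-u_i'|$.*

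*(c) $V(S)\le F^*$ and $L_\tau(S)\le F^*$. If $g(S)\le1/2$, then $V(S)\ge F^*/(2B)$.*

The second lemma shows that $W$ has the two properties on which the revenue analysis of [1] rests. Part (a) is the monotonicity condition of [1, Lem. 5]. Part (b) is the one-sided Lipschitz condition isolated in [6].

**Lemma 2.** *Let $u_0=\theta_0=1$ and $u_i\ge\theta_i$ for all $i$. Then*

*(a) $W(S^*,u)\ge W(S^*)$;*

*(b) $W(S,u)-W(S)\le(1+\rho)\sum_{i\in S}(u_i-\theta_i)/V(S)$ for every $S\in\mathcal S$.*

### 3.2 Instance Design

To see the idea, take $\theta_0=0$ and $r_i=-\log\theta_i$. Then $W(S)$ is the entropy of the winner, so it is maximized by any $m$ items of equal score. Now arrange the items in clusters of equal score. Playing within one cluster is optimal, but reveals nothing about how the clusters compare. Mixing clusters is informative, but strictly suboptimal.

For the general construction, let $0<\rho\le1$ and fix an integer $2\le J\le K/m$. Partition $[K]$ into clusters $G_1,\dots,G_J$ of at least $m$ items each, and set
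$$\delta=\frac{\rho}{4J},\qquad F_0=\theta_0+\frac\Gamma2,\qquad R_j=(j-1)\delta,\qquad V_j=F_0e^{-R_j}.$$

**Null instance.** Each item of $G_j$ has score $(V_j-\theta_0)/m$ and price $R_jV_j/(V_j-\theta_0)$. Since $\Gamma\ge2$ and $R_j\le1/4$,
$$F_0\ge2\theta_0,\qquad V_j\ge\tfrac34F_0,\qquad \theta_0/V_j\le\min\{2/3,\ 3\theta_0/\Gamma\}.\tag{3}$$
So the scores lie in $(0,\theta_{\max}/2]$ and the prices lie in $[0,\rho]$. A *pure* assortment $P_j$, consisting of $m$ items of $G_j$, has weight $V_j$, revenue $R_j$ and value $F(P_j)=F_0$.

**Instance $j$.** Multiply the scores in $G_j$ by $e^\varepsilon$, where $0<\varepsilon\le1/10$. Keep everything else unchanged.

### 3.3 Analysis: Revenue-Utility Objective

Let $g_0$ and $g_j$ be the gaps in the null instance and in instance $j$. Put $\alpha_j(S)=|S\cap G_j|/m$. Let $q_j(S)$ be the probability, in the null instance, that the winner of $S$ belongs to $G_j$. One play of $S$ carries information at most $\varepsilon^2q_j(1-q_j)$ about instance $j$. The next lemma says that all this information must come from NC or be paid for in regret.

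**Lemma 3.** *For every $S\in\mathcal S$,*
$$\text{(a)}\quad\sum_{j=1}^Jq_j(S)\big(1-q_j(S)\big)\le\frac{6\theta_0}{\Gamma}+\frac{48\,g_0(S)}{\delta^2},\qquad\qquad\text{(b)}\quad g_j(S)\ge\frac\varepsilon4\big(1-\alpha_j(S)\big).$$

Define
$$\Phi_T=\begin{cases}\min\big\{(\rho T)^{2/3},\ (\rho^2\Gamma)^{1/5}T^{3/5},\ \sqrt{\theta_{\max}KT}\big\}&\text{if }\theta_0=1,\\[2pt](\rho T)^{2/3}&\text{if }\theta_0=0.\end{cases}$$

**Theorem 4 (Lower Bound for the Revenue-Utility Objective).** *Let $2\le m\le K/2$, $0<\rho\le1$ and $T\ge1$. Every algorithm has an instance on which*
$$\mathrm{Reg}_T\ge\Phi_T/320.$$
*If $\theta_0=0$, the item scores of this instance are within a factor $3/2$ of each other.*

*Proof Sketch of Thm. 4.* To avoid regret of order $\varepsilon T$, the learner must test a constant fraction of the $J$ clusters to precision $\varepsilon$. By Lem. 3, doing so through NC takes about $J\Gamma/\varepsilon^2$ rounds. Doing so by mixing clusters costs regret about $J\delta^2/\varepsilon^2$. The regret is therefore at least of order $\min\{f_1(J),f_2(J)\}$, where
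$$f_1(J)=\sqrt{J\Gamma T},\qquad f_2(J)=(\rho T)^{2/3}J^{-1/3}.$$
These two functions cross at
$$J^*=(\rho^4T/\Gamma^3)^{1/5},\qquad\text{where}\qquad f_1(J^*)=f_2(J^*)=(\rho^2\Gamma)^{1/5}T^{3/5}.\tag{4}$$
The three terms of $\Phi_T$ correspond to $J=2$, $J\approx J^*$ and $J\approx K/m$. The complete proof is in App. B.3. ∎

### 3.4 Analysis: Top-$m$ Objective

We also need the usual $\sqrt{KT}$ bound. Its proof is a variant of the standard argument (compare [3]), with scores of order $\theta_{\max}$.

**Theorem 5.** *Let $2\le m\le K/2$ and $T\ge K$. Every algorithm has an instance with zero prices on which $\mathrm{Reg}_T^{\rm top}\ge\theta_{\max}\sqrt{KT}/500$ and $\mathrm{Reg}_T\ge\sqrt{KT}/1000$.*

## 4 Matching the Lower Bound with Bridges between Assortments

Our algorithm follows the phased elimination scheme of [11, Ch. 22]. Playing $S$ reveals the ratios $\theta_i/V(S)$, so the main task is to put the weights of different assortments on a common scale. We compare two good assortments through a third one that overlaps both. Its extra gap is quadratic in the difference of their revenues. We therefore chain comparisons between assortments of similar revenue, and use NC only to link the chains.

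### 4.1 Algorithm Design

We write $\hat p_S(X)$ for the fraction of a batch of plays of $S$ won by an element of $X$.

**Choosing a Design.** Given $\mathcal A\subseteq\mathcal S$, we select $D_1,D_2,\dots\in\mathcal A$, with repetitions allowed. Let $N_i$ count the selected sets with $i\in(D_b)_+$. For $K$ steps, select a set maximizing $\sum_{i\in S}1/(1+N_i)$. Then, while some item of $\bigcup\mathcal A$ has $N_i=0$, select a set containing it. This gives at most $2K$ sets.

**Comparing Two Weights.** Given $S,S'$ and score estimates $u$, let $I=S\cap S'$ and $s=m-|I|$. If $s\le1$, their *bridge* is $H=S$. Otherwise $H$ consists of:

- all of $I$;
- the $\lceil s/2\rceil$ items of $S\setminus I$ with the largest $u_i$ (all of them if there are fewer);
- the $\lfloor s/2\rfloor$ items of $S'\setminus I$ with the largest $u_i$ (all of them if there are fewer).

With $X=(S\cap H)_+$ and $X'=(S'\cap H)_+$, we estimate $V(S')/V(S)$ by
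$$\frac{\hat p_S(X)}{\hat p_H(X)}\cdot\frac{\hat p_H(X')}{\hat p_{S'}(X')}.\tag{5}$$
This expression is exact when the frequencies are replaced by probabilities. It is the pivot product of [1], with groups of items as pivots.

**Estimating Scores and Eliminating.** Given estimates $\hat V_b$ of the weights $V(D_b)$, up to a common factor, set
$$u_i=\frac1{N_i}\sum_{b:\,i\in(D_b)_+}\hat V_b\,\hat p_{D_b}(i),\tag{6}$$
with $u_i=0$ if $N_i=0$. The surviving assortments are
$$\mathrm{Elim}(\mathcal A,u,\varepsilon)=\Big\{S\in\mathcal A:\ F(S,u)\ge(1-\varepsilon/2)\max_{S'\in\mathcal A}F(S',u)\Big\}.$$

---

**Algorithm 1: AOA-Bridge**

**Input:** an integer $J\ge1$, with $J=1$ if $\theta_0=0$ or $\rho=0$.

**Init:** Set $x=2\log(KT)$, $\varepsilon_k=2^{-k}/(4B)$ and $n_k=\lceil C_0x^3/\varepsilon_k^2\rceil$, where $C_0$ is a large constant depending only on $\max\{1,\rho\}$. Set
$$\bar\varepsilon=\max\Big\{\sqrt{(K+(J-1)\Gamma)/T},\ \big(\rho^2/(JT)\big)^{1/3}\Big\}.$$

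**Phase 0.**

1. Set $\pi=0$. For $i=1,\dots,K$, play $\{\pi,i\}\setminus\{0\}$ for $n_0$ rounds, and set $\pi\leftarrow i$ if $\hat p(i)>2\hat p(\pi)$.
2. Split $[K]\setminus\{\pi\}$ into as few groups of at most $m-1$ items as possible. Add $\pi$ to each group if $\pi\ne0$, and call the resulting sets $D_b$. Play each $D_b$ for $mn_0$ rounds, and set $\hat V_b=1/\hat p_{D_b}(\pi)$.
3. Compute $u^0$ by (6), and set $\mathcal A_0=\mathrm{Elim}(\mathcal S,u^0,\varepsilon_0)$.

**Phase $k=1,2,\dots$, while $\varepsilon_{k-1}>\bar\varepsilon$.**

4. Choose a design $(D_b)$ for $\mathcal A_{k-1}$, and play each $D_b$ for $n_k$ rounds.
5. Cut $[0,\rho]$ into $J$ equal cells, and assign $D_b$ to the cell containing $\mathcal R(D_b,u^{k-1})$. In each nonempty cell, sort the sets by this value. Arrange them in a binary search tree by taking medians recursively.
6. If $J=1$, give the root the estimate $\hat V=1$. Otherwise, play each root for $\lceil\Gamma\rceil n_k$ rounds and give it the estimate $\hat V=1/\hat p(0)$.
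7. For each parent $S$ and child $S'$, form the bridge $H$ using $u^{k-1}$, and play each of $S,H,S'$ for $n_k$ rounds. The child's estimate is the parent's estimate times (5).
8. Compute $u^k$ by (6) from the plays of step 4, and set $\mathcal A_k=\mathrm{Elim}(\mathcal A_{k-1},u^k,\varepsilon_k)$.

**Finally,** play any surviving assortment. Stop when $T$ rounds have been used. If an estimate is ever undefined, play arbitrarily from then on.

---

### 4.2 Analysis: Concentration and Exchange Lemmas

We call $u$ *$\eta$-accurate on $\mathcal A$* if there is a single $\kappa>0$ such that
$$\sum_{i\in S_+}|\kappa u_i-\theta_i|\le\eta F^*\qquad\text{for all }S\in\mathcal A.$$

**Lemma 6 (Elimination).** *Let $\varepsilon\le1/2$ and $S^*\in\mathcal A$, and let $u$ be $\frac{\varepsilon}{8B}$-accurate on $\mathcal A$. Then $\mathrm{Elim}(\mathcal A,u,\varepsilon)$ contains $S^*$. Each of its members satisfies $g(S)\le\varepsilon$ and $|\mathcal R(S,u)-\mathcal R(S)|\le\rho\varepsilon/4$.*

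**Lemma 7 (Bridge).** *Let $g(S),g(S')\le\varepsilon\le1/(4B)$, and let $u$ be $\frac{\varepsilon}{8B}$-accurate on $\{S,S'\}$. Then the bridge $H$ belongs to $\mathcal S$, and*
$$\min\{V(S\cap H),V(S'\cap H)\}\ge\frac{F^*}{8B^2},\qquad g(H)\le2\varepsilon+\tfrac12\big(\mathcal R(S)-\mathcal R(S')\big)^2.$$

**Lemma 8 (Design and pooling).**

*(a) The design for $\mathcal A$ satisfies $\sum_{i\in S_+}1/N_i\le3+2\log K$ for all $S\in\mathcal A$.*

*(b) Play each of some fixed assortments $D_b$ for $n$ rounds. With probability at least $1-2(K+1)e^{-x}$, the following holds. Whenever $|\kappa\hat V_b/V(D_b)-1|\le\eta\le1$ for all $b$, the estimate (6) satisfies, for every $S\in\mathcal S$ contained in $\bigcup_bD_b$,*
$$\sum_{i\in S_+}|\kappa u_i-\theta_i|\le F^*\big(\eta+2\sqrt{2z}+2z\big),\qquad z=\frac xn\sum_{i\in S_+}\frac1{N_i}.$$

### 4.3 Analysis: Regret

**Theorem 9 (AOA-Bridge: Regret Analysis).** *On every instance,*
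$$\mathrm{Reg}_T\lesssim\log^4(KT)\Big(\sqrt{KT}+\sqrt{(J-1)\Gamma T}+(\rho T)^{2/3}J^{-1/3}\Big).$$

*Proof Sketch of Thm. 9.* By induction, every set in $\mathcal A_k$ has gap at most $\varepsilon_k$. Lem. 7 makes each comparison accurate, and the trees have logarithmic depth, so errors barely accumulate. At each depth of a tree, the estimated revenue differences sum to at most $\rho/J$. Hence phase $k$ costs
$$\tilde O\Big(\frac{K+(J-1)\Gamma}{\varepsilon_k}+\frac{\rho^2}{J\varepsilon_k^2}\Big),$$
and the rounds after the last phase cost $O(\bar\varepsilon T)$. The complete proof is in App. B.8. ∎

For long horizons, the first algorithm of [1] suffices. Let $\theta^{\rm ucb}_{i,t}$ be its upper confidence bounds, obtained by rank-breaking against NC. Put $u_{0,t}=1$ and $u_{i,t}=\min\{\theta_{i,t}^{\rm ucb},\theta_{\max}\}$.

**Theorem 10.** *Let $\theta_0=1$ and use the confidence parameter $x=2\log(KT)$. Playing $S_t\in\arg\max_{S\in\mathcal S}W(S,u_t)$ gives $\mathrm{Reg}_T\lesssim\sqrt{\theta_{\max}KT}\,\log(KT)$.*

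The proof follows that of [1, Thm. 6]. Capping the estimates removes the additive term in that proof.

## 5 Consequences: The Optimal Dependence on $\theta_{\max}$

**Theorem 11 (Minimax Regret).** *Let $2\le m\le K/2$, $T\ge K$, $\rho\ge0$ and $\theta_0\in\{0,1\}$. The minimax Revenue-Utility regret is*
$$\tilde\Theta\big(\sqrt{KT}+\Phi_T\big).$$

*Proof.* Thms. 4 and 5 give the lower bound. For $\rho>1$ we apply Thm. 4 with prices in $[0,1]$, which loses a factor depending only on $\rho$.

For the upper bound, Thm. 9 with $J=1$ gives the term $(\rho T)^{2/3}$. This settles the cases $\theta_0=0$ and $\rho=0$. Otherwise, $J=\lceil J^*\rceil$ satisfies $J-1\le J^*\le J$, so Thm. 9 and (4) give the second term of $\Phi_T$. Thm. 10 gives the third. Run the algorithm with the smallest bound. ∎

**Remark 2.** Without NC, revenue alone has zero regret, since the learner can offer only the most expensive item. Utility alone has regret $\tilde O(\sqrt{KT})$ by Thm. 9. Yet every combination with two positive weights has minimax regret of order $T^{2/3}$, up to logarithms, as $T\to\infty$.

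The adaptive-pivot analysis of [1] leads to a bound of order $K\sqrt T\log T$, plus a term polynomial in $K$, $\theta_{\max}$ and $\log T$. No bound of that form holds for $W$, although $W$ satisfies their monotonicity condition.

**Corollary 12.** *Fix $2\le m\le K/2$ and $\rho=\theta_0=1$. There are no constants $a<1/2$ and $b,C>0$ for which the minimax regret is at most $C\big(\theta_{\max}^a\sqrt T+\theta_{\max}^b\big)\log^bT$ for all $\theta_{\max}\ge1$ and $T\ge K$.*

*Proof.* Take $T=\lceil\theta_{\max}^{3+2b}\rceil$. Then $\Phi_T\ge\sqrt{\theta_{\max}T}$, while the proposed bound is $o(\sqrt{\theta_{\max}T})$ as $\theta_{\max}\to\infty$. ∎

**Remark 3.** The discrepancy can be traced to [1, Lem. 10]. For $\theta_i=\theta_j=\theta\gg1$, the last display of its proof contains a term of order $\theta^{3/2}\sqrt{x/n_{j0,t}}$. The corresponding term in its statement has order $\theta\sqrt{x/n_{j0,t}}$. Cor. 12 shows that the missing factor cannot be removed for general monotone objectives. It does not contradict the statement of [1, Thm. 7] for revenue alone.

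**Corollary 13.** *For $2\le m\le K/2$ and $T\ge K$, the minimax Top-$m$ regret is $\tilde\Theta(\theta_{\max}\sqrt{KT})$, with or without NC.*

*Proof.* Apply Thm. 9 with $\rho=0$ and $J=1$, and use (1) with $F^*\le2m\theta_{\max}$. The lower bound is Thm. 5. ∎

Finally, the condition $m\le K/2$ in Thm. 4 cannot be relaxed.

**Proposition 14.** *If $\rho\le1/2$ and $m>K/2$, then regret $\tilde O(\sqrt{mKT}+m^2K)$ is achievable for every $\theta_{\max}$, with or without NC.*

## 6 Conclusion

When a platform values both revenue and user utility, assortments at different price levels can be equally good while their mixtures are worse. NC is then the only reference that can be offered with all of them at no cost. We determined the regret caused by its weakness. Pivots improve on rank-breaking against NC at short and intermediate horizons, and gain at most logarithmic factors at long ones.

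**Future Works.** Can the rate of Thm. 9 be attained in polynomial time? Our bounds are tight in $\rho$ only for bounded $\rho$, so the transition to pure revenue as $\rho\to\infty$ remains open. So does the exact rate for $m>K/2$.

---

# Supplementary

## A Preliminaries: Some Useful Facts

### A.1 Divergence between PL models

Suppose a group of items wins a given assortment with probability $q$. Multiply the group's scores by $e^\varepsilon$, where $0\le\varepsilon\le1$. With $\xi\sim\mathrm{Bernoulli}(q)$, the old and new winner distributions satisfy
$$\mathrm{KL}(\text{old}\,\|\,\text{new})=\log(1-q+qe^\varepsilon)-q\varepsilon=\log\mathbb E\,e^{\varepsilon(\xi-q)}\le\varepsilon^2q(1-q).\tag{7}$$
The last step uses $e^y\le1+y+y^2$ for $y\le1$.

By the chain rule, the divergence between two laws of the whole history is the expected sum of the one-round divergences under the first law. We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

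### A.2 Concentration

Let $\bar Z$ be the average of $n$ independent variables in $[0,b]$ with common mean $\mu$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$|\bar Z-\mu|\le\sqrt{2b\mu x/n}+bx/n.\tag{8}$$
For the frequency $\hat p$ of an event of probability $p$ with $np\ge16x$, this implies
$$|\log(\hat p/p)|\le4\sqrt{x/(np)}.\tag{9}$$

### A.3 Rank-breaking against No-Choice

Let $\theta_0=1$. Let $n_{i,t}$ count the rounds before $t$ in which $i$ was offered and the winner was $i$ or $0$. Let $\hat p$ be the fraction of these rounds won by $i$. The estimate of [1] is $\theta^{\rm ucb}_{i,t}=p^{\rm ucb}/\max\{1-p^{\rm ucb},0\}$, where
$$p^{\rm ucb}=\hat p+\sqrt{2\hat p(1-\hat p)x/n_{i,t}}+3x/n_{i,t}.$$
It is $+\infty$ if $n_{i,t}=0$ or $p^{\rm ucb}\ge1$.

We use [1, Lem. 2] in the following form, with a universal constant $C$. With probability at least $1-CKTe^{-x}$, for all $i\in[K]$ and $t\le T$, we have $\theta_{i,t}^{\rm ucb}\ge\theta_i$ and
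$$n_{i,t}<Cx(1+\theta_i)\quad\text{or}\quad\theta^{\rm ucb}_{i,t}-\theta_i\le C(1+\theta_i)\sqrt{\frac{\theta_ix}{n_{i,t}}}+\frac{Cx(1+\theta_i)^2}{n_{i,t}}.\tag{10}$$

## B Omitted proofs

### B.1 Proofs of Lemmas 1 and 2

*Lemma 1.* By definition, $L_\tau=Ve^\tau(1+\mathcal R-\tau)=Ve^{\mathcal R}\phi(\mathcal R-\tau)$. Since $\mathcal R\in[0,\rho]$ and $\phi\le\phi(0)=1$, part (a) follows. Part (b) follows from (a) and $|a_i(\tau)|\le B$. For (c), use (a), the bounds $e^{-\rho}F\le V\le F$, and $F(\emptyset)=\theta_0\le F^*$. ∎

*Lemma 2.* Let $\tau=\mathcal R(S^*)$. Every $i\in S^*$ has $a_i(\tau)\ge0$, since otherwise $L_\tau(S^*\setminus\{i\})>F^*$. Hence
$$F(S^*,u)\ge L_\tau(S^*,u)\ge L_\tau(S^*)=F^*,$$
which proves (a).

For (b), put $y=\sum_{i\in S}(u_i-\theta_i)/V(S)$. Then $\log V(S,u)-\log V(S)\le y$. Also $\mathcal R(S,u)\le\sum_{i\in S}r_iu_i/V(S)\le\mathcal R(S)+\rho y$. ∎

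### B.2 Proof of Lemma 3

Fix $S$ and let $\alpha_0=1-|S|/m$, so that $\sum_{j=0}^J\alpha_j=1$. In each of our instances, scores and prices are constant on clusters. Therefore
$$L_\tau(S)=\alpha_0L_\tau(\emptyset)+\sum_{j\ge1}\alpha_jL_\tau(P_j),\qquad L_\tau(\emptyset)\le\theta_0\le F_0/2.\tag{11}$$

**(a)** In the null instance, $V(S)=\alpha_0\theta_0+\sum_{j\ge1}\alpha_jV_j$. Let
$$\tau=\mathcal R(S)=\frac{\sum_{j\ge1}\alpha_jV_jR_j}{V(S)}\in[0,1/4].$$
By (11), Lem. 1(a) and (2),
$$\frac{F(S)}{F_0}\le1-\frac{\alpha_0}2-\frac13\sum_{j\ge1}\alpha_j(R_j-\tau)^2.$$
In particular $F^*=F_0$. Choose $k\in[J]$ with $R_k$ closest to $\tau$, and put $y=1-\alpha_k$. Every other $R_j$ is at distance at least $\delta/2$ from $\tau$, so
$$g_0(S)\ge\delta^2y/12.$$

By (3), $V(S)\le(1-y)V_k+yF_0\le(1+y)V_k$. Thus
$$q_k=\frac{\alpha_k(V_k-\theta_0)}{V(S)}\ge\frac{1-y}{1+y}\Big(1-\frac{\theta_0}{V_k}\Big)\ge1-2y-\frac{3\theta_0}\Gamma.$$
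Since $\sum_{j\ne k}q_j\le1-q_k$, we conclude that
$$\sum_jq_j(1-q_j)\le2(1-q_k)\le4y+\frac{6\theta_0}{\Gamma}\le\frac{48g_0(S)}{\delta^2}+\frac{6\theta_0}\Gamma.$$

**(b)** In instance $j$, the weight of $P_j$ is
$$V_j+(V_j-\theta_0)(e^\varepsilon-1)\ge V_j(1+\varepsilon/3),$$
by (3). Its revenue is at least $R_j$. So its value $F_j$ is at least $F_0(1+\varepsilon/3)$. The other pure assortments still have value $F_0$.

By (11) and Lem. 1(a), $F(S)\le\alpha_jF_j+(1-\alpha_j)F_0$. Hence $F^*=F_j$, and
$$g_j(S)\ge(1-\alpha_j)(1-F_0/F_j)\ge(1-\alpha_j)\,\varepsilon/4.\qquad∎$$

### B.3 Proof of Theorem 4

Fix an integer $2\le J\le K/m$. Let $f_1,f_2$ be as in Sec. 3.3, except that $f_1=\infty$ when $\theta_0=0$. Set
$$\varepsilon=\frac{\min\{f_1(J),f_2(J)\}}{10\,T}\le\frac1{10}.$$
We claim that one of the $J+1$ instances has $\mathrm{Reg}_T\ge\varepsilon T/16$.

All these instances have the same prices. Let $\mathbb P_0,\dots,\mathbb P_J$ be the laws of the history under them, and let $Q=\mathbb E_0\sum_tg_0(S_t)$. If $Q\ge\varepsilon T/16$, the claim holds. Otherwise, (7) and Lem. 3(a) give
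$$\frac1J\sum_{j=1}^J\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\varepsilon^2}J\Big(\frac{6\theta_0T}\Gamma+\frac{768J^2Q}{\rho^2}\Big)\le\frac{6\theta_0\varepsilon^2T}{J\Gamma}+\frac{48J\varepsilon^3T}{\rho^2}\le0.06+0.048<\frac18.$$

Let $\bar\alpha_j=\frac1T\sum_t\alpha_j(S_t)\in[0,1]$. Since $\sum_{j\ge1}\bar\alpha_j\le1$, Pinsker's and Jensen's inequalities yield
$$\frac1J\sum_j\mathbb E_j\bar\alpha_j\le\frac1J\sum_j\mathbb E_0\bar\alpha_j+\frac14\le\frac34.$$
So some $j$ has $\mathbb E_j\bar\alpha_j\le3/4$. By Lem. 3(b), the regret on instance $j$ is at least $\varepsilon T/16$. This proves the claim, and the bound equals $\min\{f_1(J),f_2(J)\}/160$.

It remains to choose $J$. If $\theta_0=0$, take $J=2$. The item scores are then within a factor $e^{1/4+1/10}<3/2$ of each other. If $\theta_0=1$, recall that $f_1$ increases, $f_2$ decreases, and they cross at $J^*$.

- If $J^*\le2$, take $J=2$. The minimum is $f_2(2)\ge(\rho T)^{2/3}/2$.
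- If $J^*\ge\lfloor K/m\rfloor$, take $J=\lfloor K/m\rfloor\ge K/(2m)$. The minimum is $f_1(J)\ge\sqrt{\theta_{\max}KT/2}$.
- Otherwise take $J=\lceil J^*\rceil\le2J^*$. The minimum is $f_2(J)\ge f_2(J^*)/2$.

In every case the minimum is at least $\Phi_T/2$. ∎

### B.4 Proof of Theorem 5

Let $\varepsilon=\frac1{10}\sqrt{K/T}$. Draw independent $\sigma_i\sim\mathrm{Bernoulli}(m/K)$, and set $\theta_i=\theta_{\max}e^{-\varepsilon(1-\sigma_i)}$. With $Z=\sum_i\sigma_i$, every $S\in\mathcal S$ satisfies
$$\Theta_{S^*}-\Theta_S\ge\frac{\varepsilon\theta_{\max}}2\Big(\min\{m,Z\}-\sum_{i\in S}\sigma_i\Big).$$
Since $\mathbb EZ=m\ge2$,
$$\mathbb E\min\{m,Z\}=m-\tfrac12\mathbb E|Z-m|\ge m-\tfrac12\sqrt m\ge0.64\,m.$$

Let $\mathbb P_i^0$ and $\mathbb P_i^1$ be the joint laws of $(\sigma_j)_{j\ne i}$ and the history, given $\sigma_i=0$ and $\sigma_i=1$. Let $w_i$ be the number of wins of item $i$. By (7) and $\mathbb P(\sigma_i=0)\ge1/2$,
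$$\mathrm{KL}(\mathbb P_i^0\|\mathbb P_i^1)\le\varepsilon^2\,\mathbb E[w_i\mid\sigma_i=0]\le2\varepsilon^2\,\mathbb Ew_i.$$
As $\sum_iw_i\le T$, Pinsker and Cauchy-Schwarz give $\sum_i\mathrm{TV}(\mathbb P_i^0,\mathbb P_i^1)\le\varepsilon\sqrt{KT}=K/10$.

The unconditional law is a mixture of $\mathbb P_i^0$ and $\mathbb P_i^1$. So for every $t$,
$$\mathbb E\sum_{i\in S_t}\sigma_i=\frac mK\sum_i\mathbb P_i^1(i\in S_t)\le\frac mK\Big(m+\frac K{10}\Big)\le0.6\,m.$$
Some realization of $\sigma$ therefore has $\mathrm{Reg}_T^{\rm top}\ge0.02\,\varepsilon\theta_{\max}T=\theta_{\max}\sqrt{KT}/500$. The second bound follows from (1) and $F^*\le2m\theta_{\max}$. ∎

### B.5 Proof of Lemma 6

Rescaling $u$ changes neither $\mathrm{Elim}$ nor $\mathcal R(\cdot,u)$, so assume $\kappa=1$. By Lem. 1(b), $|F(S,u)-F(S)|\le\varepsilon F^*/8$ on $\mathcal A$. Since $1-\varepsilon/8\ge(1-\varepsilon/2)(1+\varepsilon/8)$, the set $S^*$ survives. Every survivor satisfies
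$$F(S)/F^*\ge(1-\varepsilon/2)(1-\varepsilon/8)-\varepsilon/8\ge1-\varepsilon.$$
Finally,
$$\mathcal R(S)-\mathcal R(S,u)=\frac1{V(S)}\sum_{i\in S_+}(\theta_i-u_i)\big(r_i-\mathcal R(S,u)\big).$$
For a survivor, $V(S)\ge F^*/(2B)$, so the right side is at most $\rho\varepsilon/4$ in absolute value. ∎

### B.6 Proof of Lemma 7

Assume $\kappa=1$. By construction $1\le|H|\le m$. By Lem. 1(c), both $V(S)$ and $V(S')$ are at least $F^*/(2B)$. Put $\tau=\min\{\mathcal R(S),\mathcal R(S')\}$ and $d=|\mathcal R(S)-\mathcal R(S')|$.

**Case $s\ge2$.** Each of $S\setminus I$ and $S'\setminus I$ has at most $s$ items, and $\lfloor s/2\rfloor\ge s/3$. Hence $V(S\cap H,u)\ge V(S,u)/3$, and so
$$V(S\cap H)\ge\frac{V(S)}3-\sum_{i\in S_+}|u_i-\theta_i|\ge\frac{F^*}{6B}-\frac{F^*}{32B^2}\ge\frac{F^*}{8B^2}.$$
The same argument applies to $S'$.

Let $H'$ consist of $I$ and the items of $S\cup S'$ outside $H$. Then $|H'|\le|I|+\lfloor s/2\rfloor+\lceil s/2\rceil=m$, so $L_\tau(H')\le F^*$. By additivity and Lem. 1(a),
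$$F(H)\ge L_\tau(H)=L_\tau(S)+L_\tau(S')-L_\tau(H')\ge(1-\varepsilon)\big(1+\phi(d)\big)F^*-F^*.$$
By (2), the right side is at least $(1-2\varepsilon-d^2/2)F^*$.

**Case $s\le1$.** Here $H=S$, so only the bound on $V(I)$ needs proof. If $s=0$, then $I=S$ and we are done.

Let $s=1$. The claim is symmetric in $S$ and $S'$, so suppose $\tau=\mathcal R(S)$. Then $L_\tau(S')=e^\tau(1+d)V(S')\ge F^*/(2B)$. Since $|I|=m-1\ge1$, we may pick $i\in I$. The set $S''=(S\cup S')\setminus\{i\}$ has at most $m$ items. Therefore
$$F^*\ge L_\tau(S'')=L_\tau(S)+L_\tau(S')-L_\tau(I)-a_i(\tau)\theta_i\ge(1-\varepsilon)F^*+\frac{F^*}{2B}-2B\,V(I).$$
With $\varepsilon\le1/(4B)$, this gives $V(I)\ge F^*/(8B^2)$. ∎

### B.7 Proof of Lemma 8

**(a)** The maximum of $\sum_{i\in S}1/(1+N_i)$ over $\mathcal A$ never increases during the selection. Its values over the first $K$ steps sum to at most $K(1+\log K)$, because each item contributes a partial harmonic sum. After these steps it is therefore at most $1+\log K$. At the end, every item of $\bigcup\mathcal A$ has $N_i\ge1$, so $1/N_i\le2/(1+N_i)$. The index $0$ contributes at most $1$.

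**(b)** Let $\tilde u_i$ be (6) with the true weights $V(D_b)$ in place of $\hat V_b$. It is an average of $nN_i$ independent variables in $[0,F^*]$, each of mean $\theta_i$. Apply (8) to every $i$ with $N_i\ge1$. By Cauchy-Schwarz and $V(S)\le F^*$,
$$\sum_{i\in S_+}|\tilde u_i-\theta_i|\le\sum_{i\in S_+}\Big(\sqrt{\frac{2F^*\theta_ix}{nN_i}}+\frac{F^*x}{nN_i}\Big)\le F^*\big(\sqrt{2z}+z\big).$$
The hypothesis on $\hat V_b$ implies $|\kappa u_i-\tilde u_i|\le\eta\tilde u_i\le\eta\theta_i+|\tilde u_i-\theta_i|$. Summing over $S_+$ and using the triangle inequality finishes the proof. This last step is deterministic, so $\hat V_b$ may depend on the same plays. ∎

### B.8 Proof of Theorem 9

It suffices to show $\mathrm{Reg}_T\lesssim x^4\bar\varepsilon T$. This is trivial if $\bar\varepsilon>1$, so assume $\bar\varepsilon\le1$. For the analysis, let all phases run to completion, even beyond round $T$. This can only add regret.

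There are $O(x)$ phases, and each uses (8) or (9) at most $O(K)$ times. Each use concerns plays whose assortments and lengths were fixed before those plays began. Conditioning on the past and taking a union bound, the probability of any failure is $O(Kxe^{-x})$. Failures thus contribute $O(x)$ to the regret, and from now on we assume there are none.

We prove by induction on $k$ that
$$S^*\in\mathcal A_k,\qquad g\le\varepsilon_k\text{ on }\mathcal A_k,\qquad u^k\text{ is }\tfrac{\varepsilon_k}{8B}\text{-accurate on }\mathcal A_k.\tag{12}$$
In the two accuracy steps below, the hidden factors do not depend on $C_0$.

**Accuracy in phase 0.** For large $C_0$, the two frequencies in each test of step 1 are within $1/30$ of their probabilities. As long as $\theta_\pi\ge\theta_0$, these probabilities satisfy $p(i)+p(\pi)\ge1/2$.

- If $\theta_i\le\theta_\pi$, then $2p(\pi)-p(i)\ge1/4$, and the pivot is kept.
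- If $\theta_i\ge3\theta_\pi$, then $p(i)-2p(\pi)\ge1/8$, and the pivot is replaced.

So $\theta_\pi$ never decreases. At the end, $\theta_0\le\theta_\pi$ and $\theta_i\le3\theta_\pi$ for all $i$.

In step 2 the pivot therefore wins with probability at least $1/(3m)$. By (9), Lem. 8(b) applies with $\kappa=\theta_\pi$, $\eta\lesssim\sqrt{x/n_0}$ and $z\le2x/n_0$. For large $C_0$, the vector $u^0$ is $\frac{\varepsilon_0}{8B}$-accurate on all of $\mathcal S$. Lem. 6 gives (12) for $k=0$.

**Accuracy in phase $k\ge1$.** By (12) for $k-1$, Lem. 7 applies to every edge of the trees. Since all weights are at most $F^*$, each of the four probabilities in (5) is at least $1/(8B^2)$. By (9), the logarithm of (5) has error $\lesssim\sqrt{x/n_k}$.

If $J\ge2$, NC wins each play of a root with probability at least $1/(2\Gamma)$. The root estimates then obey the same error bound, and we take $\kappa=1$. If $J=1$, we take $\kappa$ to be the weight of the only root.

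The trees have depth at most $\log_2(2K)\lesssim x$. Hence, for every $b$,
$$\big|\log\big(\kappa\hat V_b/V(D_b)\big)\big|\lesssim x\sqrt{x/n_k}\le\varepsilon_k/\sqrt{C_0}.$$
By Lem. 8(a), $z\lesssim x^2/n_k\le\varepsilon_k^2/C_0$ on $\mathcal A_{k-1}$. For large $C_0$, Lem. 8(b) shows that $u^k$ is $\frac{\varepsilon_k}{8B}$-accurate on $\mathcal A_{k-1}$. Lem. 6 completes the induction.

**Cost.** Phase 0 lasts at most $4Kn_0\lesssim Kx^3$ rounds.

In phase $k\ge1$, members of $\mathcal A_{k-1}$ are played $\lesssim(K+(J-1)\Gamma)n_k$ times, each with gap at most $2\varepsilon_k$. For an edge $e$, let $\hat d_e$ be the absolute difference of the estimated revenues of its endpoints. By Lems. 6 and 7, its bridge has gap $\lesssim\varepsilon_k+\hat d_e^{\,2}$. There are at most $2K$ edges.

In one tree, the edges between two consecutive depths span intervals with disjoint interiors, all inside one cell. Their lengths thus sum to at most $\rho/J$. Summing over depths and cells,
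$$\sum_e\hat d_e^{\,2}\le\log_2(2K)\cdot J\cdot(\rho/J)^2\lesssim x\rho^2/J.$$
So the regret of phase $k$ is
$$\lesssim x^4\Big(\frac{K+(J-1)\Gamma}{\varepsilon_k}+\frac{\rho^2}{J\varepsilon_k^2}\Big).$$

These bounds grow geometrically in $k$, and every executed phase $k\ge1$ has $\varepsilon_k>\bar\varepsilon/2$. By the definition of $\bar\varepsilon$, their sum and the cost of phase 0 are both $\lesssim x^4\bar\varepsilon T$. The final assortment has gap at most $\bar\varepsilon$, and adds at most $2\bar\varepsilon T$. ∎

### B.9 Proof of Theorem 10

The failure of (10) contributes $O(KT^2e^{-x})=O(1)$ to the regret. Define
$$y_{i,t}=\frac{x\theta_{\max}(1+\theta_i)}{1+n_{i,t}},\qquad Y_t=\frac1{V(S_t)}\sum_{i\in S_t}y_{i,t}.$$
On the event of (10),
$$0\le u_{i,t}-\theta_i\lesssim\sqrt{\theta_iy_{i,t}}+y_{i,t}.$$
Indeed, in the first case of (10) we have $u_{i,t}\le\theta_{\max}\lesssim y_{i,t}$. In the second case we use $1+\theta_i\le2\theta_{\max}$.

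By Lem. 2, the choice of $S_t$, and Cauchy-Schwarz,
$$W(S^*)-W(S_t)\le W(S_t,u_t)-W(S_t)\lesssim\sqrt{Y_t}+Y_t.$$
After truncation at $1$, the loss of round $t$ is $\lesssim\sqrt{Y_t}$.

For $i\in S_t$, the count $n_{i,t}$ increases with conditional probability $(1+\theta_i)/V(S_t)$. Hence
$$\mathbb E\sum_tY_t=x\theta_{\max}\,\mathbb E\sum_i\sum_t\frac{n_{i,t+1}-n_{i,t}}{1+n_{i,t}}\le x\theta_{\max}K(1+\log T).$$
The result follows from $\mathbb E\sum_t\sqrt{Y_t}\le\sqrt{T\,\mathbb E\sum_tY_t}$. ∎

### B.10 Proof of Proposition 14

For $\rho\le1/2$ we have $a_i(\tau)\in[1/2,2]$ and $B\le5/2$. We claim that
$$g(S),g(S')\le\frac1{32m}\quad\Longrightarrow\quad V(S\cap S')\ge\frac{F^*}{64m}.\tag{13}$$

Let $j$ and $j'$ be elements of largest score in $S_+$ and $S'_+$ respectively. By Lem. 1(c), both scores are at least $F^*/(5(m+1))\ge F^*/(8m)$. If $j'\in S_+$ or $j\in S'_+$, then (13) holds.

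Otherwise, let $\tau=\mathcal R(S)$. Adding $j'$ to $S$ raises $L_\tau$ by at least $F^*/(16m)$, which takes it above $F^*$. So $|S|=m$ by Lem. 1(c), and likewise $|S'|=m$. Since $m>K/2$, there is an item $i\in S\cap S'$. Replacing $i$ by $j'$ in $S$ gives a feasible set, and thus
$$2\theta_i\ge a_i(\tau)\theta_i\ge a_{j'}(\tau)\theta_{j'}-\frac{F^*}{32m}\ge\frac{F^*}{32m}.$$
This proves (13).

Now run Algorithm 1 with $J=1$, $\varepsilon_k=2^{-k}/(32m)$ and $\bar\varepsilon=\sqrt{mK/T}$. Always use $H=S$, and multiply $n_k$ by $m$ for $k\ge1$. By (13), the probabilities in (5) are at least $1/(64m)$. The larger batches compensate for this in (9), so the accuracy argument of App. B.8 applies as before.

Phase 0 now costs $\lesssim m^2Kx^3$. Phase $k\ge1$ plays only members of $\mathcal A_{k-1}$, and costs $\lesssim mKx^3/\varepsilon_k$. Summing over phases and adding $2\bar\varepsilon T$ gives $\mathrm{Reg}_T\lesssim x^3\big(\sqrt{mKT}+m^2K\big)$. ∎
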